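# The number of replicates needed to estimate the correlation functions of a temporal point process under an unknown time change

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed number $m$ of independent copies of a stationary point process on the line are observed after a common unknown time change, so that their intensity function is arbitrary. The process is assumed to be exponentially $\alpha$-mixing, with counts that have an exponential moment. We prove that its correlation measure of order $k\ge2$ can be estimated consistently, uniformly over the intensity function, if and only if $m\ge k+1$. Pair correlation therefore requires exactly three replicates. The estimator uses only the order in which the events of the replicates interleave. If the gaps between events are bounded away from zero and infinity and the pair correlation function is $\beta$-Hölder, that function is estimated at the rate $(\log\log n/\log n)^\beta$, where $n$ is the expected number of events per replicate. Over sufficiently large classes of this kind, no fixed $m$ allows a uniform rate faster than $(\log n)^{-\beta}$. For renewal processes whose gaps have a density and a finite mean, two replicates identify the gap distribution.

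**MSC2020 subject classifications:** Primary 62M09; secondary 60G55, 62G05.

**Keywords and phrases:** Estimating equations, identifiability, minimax rate, operational time, replicated point patterns, trend-renewal process.

## 1. Introduction

Events may occur close together because they interact, or because the overall rate of activity is high. The pair correlation function (PCF) is meant to isolate the first effect, and the main obstacle to estimating it is the unknown intensity function $\lambda(\cdot)$.

The usual estimators insert an estimate of $\lambda(\cdot)$ (Baddeley et al., 2000; Shaw et al., 2021). Xu et al. (2020) showed that replication makes this unnecessary. Comparing pairs within a replicate with pairs across replicates cancels the intensity, however rough it is, and two replicates already give polynomial rates as the window grows. The cancellation requires the PCF to be a function of the lag in calendar time. This holds when the inhomogeneity comes from independent thinning of a stationary process.

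For temporal data there is a second standard mechanism: the whole process runs faster when the rate is high. It is stationary in the *operational time* $\Lambda(t)=\int_0^t\lambda(s)\,ds$. This is the basis of modulated gamma and trend-renewal processes (Berman, 1981; Lindqvist et al., 2003). It is also used to separate firing rate from spiking irregularity (Nawrot et al., 2008), and daily rhythm from burstiness in human communication (Jo et al., 2012). The intensity now enters the argument of the PCF, so it cannot be divided out. Existing methods typically model the intensity, or estimate it by smoothing and averaging. Miura et al. (2006) avoid estimating it, for gamma-distributed gaps that come in groups with a common rate.

We ask whether a fixed number of replicates can remove an arbitrary time change when there is no model for the interaction. Our answers are as follows.

1. For exponentially mixing processes whose counts have an exponential moment, the correlation measure of order $k\ge 2$ is consistently estimable, uniformly over $\lambda(\cdot)$, exactly when $m\ge k+1$ (Theorem 3.1). Two replicates thus fail for pair correlation, three succeed, and no fixed number gives all orders.
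2. If also the gaps are bounded above and below and the PCF is $\beta$-Hölder, the minimax rate for every fixed $m\ge3$ is $(\log n)^{-\beta}$, up to a factor $(\log\log n)^\beta$. The lower bound requires the constants defining the class to be generous enough (Theorem 3.2).
3. For renewal processes with a gap density and a finite mean, two replicates suffice for identification (Theorem 3.3).

The estimator treats the other replicates as noisy clocks for the first. Over a short interval, the count of such a clock depends on the very correlations that we seek. Over a long interval, its cumulants are almost exactly affine in the elapsed operational time, and the coefficients can be learned from estimating equations. We therefore write a short spacing as the difference of two long intervals and measure each with a different clock. A configuration of $k$ events takes $k$ clocks. A dimension count shows that no other method can save a replicate.

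Comparing imperfect clocks with each other is an old idea in metrology (Gray and Allan, 1974). Domínguez et al. (2026) recently used copies of a ticking clock to measure its precision without a time reference. The targets in that work are measures of precision, whereas we recover correlation functions. Our calibration step is related to the repeated-measurement argument of Kotlarski (1967). The logarithmic rates resemble those for Poisson mixtures (Hengartner, 1997), and contrast with the polynomial minimax bounds for a directly observed stationary process (Mastrilli, 2025).

## 2. Methodology

Let $Y_1,\dots,Y_m$ be independent copies of a simple stationary point process $Y$ on $\mathbb R$, with law $P$ and counting measure $N$. Let $\lambda:[0,T]\to[0,\infty)$ be integrable. We observe

$$X_j=\{t\in(0,T]:\Lambda(t)\in Y_j\},\qquad j=1,\dots,m.$$

Since a constant factor can be absorbed in $\lambda$, we take $Y$ to have intensity one. Then $X_j$ has intensity $\lambda$. If $Y$ has PCF $g$, then $X_j$ has PCF $g(|\Lambda(t)-\Lambda(s)|)$ wherever $\lambda(s)\lambda(t)>0$. The expected number of events is $n=\Lambda(T)$. We write $\mathcal L_n$ for the set of all pairs $(T,\lambda)$ with $\Lambda(T)=n$.

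Enumerate $Y_1$ as $\dots<s_0\le0<s_1<\cdots$. For $k\ge2$ and integers $\mathbf l=(l_1,\dots,l_{k-1})$ with $0<l_1<\dots<l_{k-1}$, define

$$F_{\mathbf l}(f)=\mathbb E\sum_{s_i\in(0,1]}f(s_{i+l_1}-s_i,\dots,s_{i+l_{k-1}}-s_i),\qquad \mathcal K_k=\sum_{\mathbf l}F_{\mathbf l}.$$

Each *spacing distribution* $F_{\mathbf l}$ is a probability measure on $[0,\infty)^{k-1}$. We call $\mathcal K_k$ the *correlation measure of order $k$*. It is the reduced factorial moment measure restricted to increasing lags. In particular, $\mathcal K_2(dr)=g(r)\,dr$ on $(0,\infty)$ when the PCF exists.

Let $W_n$ be the sequence of replicate labels obtained by listing all observed events in increasing order. Its law depends on $(T,\lambda)$ only through $n$. It determines the number $\nu$ of events of $X_1$, and the counts

$$N_j(i,i')=\#\{Y_j\cap(s_i,s_{i'}]\},\qquad 1\le i<i'\le\nu.$$

All our estimators are functions of $W_n$. Put

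$$p=\lceil\log\nu\rceil,\qquad L=p^{10},\qquad\delta=L^{-2},$$

and let $\operatorname{av}_i$ denote the average over $1\le i\le\nu-2L$. An estimator is given an arbitrary fixed value whenever a step in its definition fails.

### 2.1. Estimating functions for the clocks

Let $M(\theta,x)=\mathbb Ee^{\theta N(0,x]}$ for small complex $\theta$. Lemma A.1 shows that, for $x$ of order $L$,

$$M(\theta,x)\approx\exp\{x\psi(\theta)+\eta(\theta)\}\tag{2.1}$$

with unknown functions $\psi$ and $\eta$. Consider

$$U_l(u,v;\theta)=\operatorname{av}_i\Big[\{N_2(i,i+l)-uN_3(i,i+l)-v\}\,e^{\theta N_2(i,i+l)}\Big].\tag{2.2}$$

Given $Y_1$, the count $N_3(i,i+l)$ is independent of $N_2(i,i+l)$ and unbiased for $s_{i+l}-s_i$. Hence (2.2) is nearly unbiased at $(u,v)=(\psi'(\theta),\eta'(\theta))$.

For $|\theta|\le3\delta$, let $(\hat u(\theta),\hat v(\theta))$ solve the two linear equations $U_L=U_{2L}=0$, and set

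$$\hat\psi(\theta)=\int_0^\theta\hat u,\qquad\hat\eta(\theta)=\int_0^\theta\hat v.$$

For $|w|\le\delta$, let $\hat\theta(w)$ be the root of $\hat\psi(\theta)=w$ in $|\theta|<2\delta$.

### 2.2. Estimator of the correlation measures

Suppose that $m\ge k+1$. For $\mathbf z\in\mathbb C^{k-1}$ with $\max_j|z_j|\le\delta/k$, put $w_0=\sum_jz_j$, $w_j=-z_j$ for $j\geq 1$, and $l_0=0$. Define

$$\hat\Phi_{\mathbf l}(\mathbf z)=\operatorname{av}_i\prod_{j=0}^{k-1}\exp\Big\{\hat\theta(w_j)N_{j+2}(i+l_j,i+L)-\hat\eta(\hat\theta(w_j))\Big\}.\tag{2.3}$$

By (2.1), factor $j$ stands in for $\exp\{w_j(s_{i+L}-s_{i+l_j})\}$. The distant endpoint $s_{i+L}$ cancels because $\sum_{j=0}^{k-1}w_j=0$. We accordingly estimate the moment $\mu_{\mathbf l,\gamma}=\int\mathbf x^\gamma F_{\mathbf l}(d\mathbf x)$ by

$$\hat\mu_{\mathbf l,\gamma}=\partial^\gamma\hat\Phi_{\mathbf l}(\mathbf 0).$$

Enumerate the probability measures on $[0,\infty)^{k-1}$ that have finitely many rational atoms and rational weights. Take the largest $d\le\nu$ for which one of them has all moments of degree at most $d$ within $1/d$ of the estimates. Let $\hat F_{\mathbf l}$ be the first such measure. Finally, set

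$$\hat{\mathcal K}_k=\sum_{\mathbf l:\ l_{k-1}\le J(\nu)}\hat F_{\mathbf l},\tag{2.4}$$

where $J(\nu)$ increases slowly to infinity.

### 2.3. Kernel estimator of the PCF

Suppose that the gaps of $Y$ lie in $[1/b,b]$ and that $g$ is wanted on $[0,R]$. Let $K$ be a kernel whose Fourier transform $K^*$ is smooth, even, supported in $[-1,1]$ and equal to one near zero. With

$$J_0=\lceil b(R+1)\rceil,\qquad D=\Big\lfloor\frac{\log\nu}{50\log\log\nu}\Big\rfloor,\qquad h=\frac{e^2bJ_0}{D},$$

we use the moment estimates for $k=2$ to define

$$\hat g(r)=\frac1{2\pi}\operatorname{Re}\int e^{-\mathrm i\omega r}K^*(h\omega)\sum_{l=1}^{J_0}\sum_{j=0}^{D-1}\hat\mu_{l,j}\frac{(\mathrm i\omega)^j}{j!}\,d\omega.\tag{2.5}$$

## 3. Asymptotic properties

Throughout, $m$ is fixed and limits are taken as $n\to\infty$. Let $\alpha(s)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over events $E$ determined by $Y\cap(-\infty,0]$ and $E'$ determined by $Y\cap(s,\infty)$. We use two conditions, with positive constants $a$ and $A$.

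[C1] $\alpha(s)\le Ae^{-as}$ for all $s\ge0$.

[C2] $\mathbb Ee^{aN(0,1]}\le A$.

Write $\mathcal P(a,A)$ for the class of laws satisfying both. The conditions hold for Poisson cluster processes whose cluster sizes and diameters have exponential tails. Examples are Thomas processes and stable Hawkes processes with exponential kernels. The estimators do not use $a$ or $A$.

### 3.1. The number of replicates

**Lemma 3.1.** *Let $k\ge2$ and $m\ge k+1$, and fix $\mathbf l$. Uniformly over $\mathcal P(a,A)$ and $\mathcal L_n$,*

$$\sup_{\max_j|z_j|\le\delta/k}\Big|\hat\Phi_{\mathbf l}(\mathbf z)-\int_{x_{k-1}\le2L}e^{\mathbf z\cdot\mathbf x}F_{\mathbf l}(d\mathbf x)\Big|=O_p\Big(\frac{\log^5n}{\sqrt n}\Big).\tag{3.1}$$

*For each fixed $\gamma$, and with the same uniformity,*

$$\hat\mu_{\mathbf l,\gamma}-\mu_{\mathbf l,\gamma}=O_p\{n^{-1/2}(\log n)^{5+20|\gamma|}\}.$$

Thus every fixed moment of the spacings is estimated at the parametric rate up to logarithms, although no individual spacing is observed.

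**Theorem 3.1.** *Let $k\ge2$.*

*(i) If $m\ge k+1$, there is a choice of $J(\cdot)$, depending only on $k$, with the following property. For all $a,A,\varepsilon>0$ and every compactly supported Lipschitz function $f$,*

$$\sup_{P\in\mathcal P(a,A)}\ \sup_{\mathcal L_n}\ \Pr\big\{|\hat{\mathcal K}_k(f)-\mathcal K_k(f)|>\varepsilon\big\}\to0.$$

*(ii) If $m\le k$, there are two laws $P_0,P_1$ satisfying C1–C2 for some $a,A$, a compactly supported Lipschitz function $f$ and a constant $c>0$ with the following property. For every $n>0$ and every estimator $\tilde{\mathcal K}$ based on $T$ and $X_1,\dots,X_m$,*

$$\max_{P\in\{P_0,P_1\}}\ \sup_{\mathcal L_n}\ \Pr\big\{|\tilde{\mathcal K}-\mathcal K_k(f)|\ge c\big\}\ge\tfrac13.$$

*This remains true if only intensities with $0\le\lambda\le1$ are allowed.*

Appendix A proves Lemma 3.1 and part (i), and Appendix B proves part (ii). The estimators in part (ii) may use the exact event times, and the two laws do not change with $n$.

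### 3.2. The rate for the PCF

For a rate we add a third condition.

[C3] The gaps of $Y$ lie in $[1/b,b]$ almost surely. The PCF exists and, extended by zero to negative lags, has Hölder norm $\|g\|_{C^\beta(\mathbb R)}\le B$.

For $k=2$, the two laws in Theorem 3.1(ii) satisfy C3 for every $\beta$, with suitable $b$ and $B$. Smoothness therefore does not remove the need for a third replicate.

**Theorem 3.2.** *Let $m\ge3$ and $\beta,R>0$, and let $\mathcal P_\beta$ be the class defined by C1–C3.*

*(i) Uniformly over $\mathcal P_\beta$ and $\mathcal L_n$,*

$$\sup_{0\le r\le R}|\hat g(r)-g(r)|=O_p\Big\{\Big(\frac{\log\log n}{\log n}\Big)^\beta\Big\}.$$

*(ii) Suppose that $a$ is small enough and $A,b,B$ are large enough, depending on $m,\beta,R$. Then there is $c>0$ such that, for all large $n$ and every estimator $\tilde g$,*

$$\sup_{P\in\mathcal P_\beta}\ \sup_{\mathcal L_n}\ \Pr\Big\{\sup_{0\le r\le R}|\tilde g(r)-g(r)|\ge c(\log n)^{-\beta}\Big\}\ge\tfrac13,$$

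*even under the restriction $0\le\lambda\le1$.*

The two parts are proved in Appendices A and B, respectively. Adding any fixed number of replicates beyond the third leaves the power of $\log n$ unchanged.

### 3.3. Renewal processes

Independence of the gaps saves one replicate. Conditions C1–C3 are not assumed in this subsection. For integers $l,j\geq 1$, put

$$\hat\Gamma_{lj}=\frac1\nu\sum_{i=1}^{\nu-l}\min\{N_2(i,i+l),j\}.$$

**Theorem 3.3.** *Let $m=2$, and let $Y$ be a stationary renewal process whose gap law $F$ has a density and mean one. Each $\hat\Gamma_{lj}$ converges in probability to a constant, and these constants determine $F$ among all such laws.*

*Suppose also that the characteristic function of $F$ satisfies $\sup_{|\omega|\ge1}|\varphi(\omega)|\le\kappa$ for a known $\kappa<1$. Then there is an estimator based on $W_n$ that converges weakly to $F$ in probability, uniformly over $\mathcal L_n$.*

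Appendix C contains the proof.

## 4. Discussion

The value of a replicate depends on how the inhomogeneity acts. Under thinning, the estimators of Xu et al. (2020) need two replicates and converge polynomially. Under an unrestricted time change, and within the classes of Section 3, three are needed. Spacing moments then remain estimable at nearly the parametric rate, but the PCF itself is estimable only at a logarithmic rate.

The lower bounds concern uniformity over $\lambda$. The unfavourable intensities take the values zero and one, and they depend on $n$ and on the estimator. We have not determined what is possible when $\lambda$ is bounded away from zero, or when consistency is required only for each fixed $\lambda$ on the half-line. The iterated logarithm between the two bounds of Theorem 3.2 also remains. Finally, the tuning sequences were chosen to simplify the proofs, and we make no claim about performance in finite samples.

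## Appendix A: Proofs of the upper bounds

Constants $c,C>0$ may change from line to line. They depend only on the constants in the conditions and on fixed quantities such as $k$ and $\mathbf l$. We take $n$ to be large and put $q=p^5=\sqrt L$.

Two standard facts are used. Variables measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$ satisfy

$$|\operatorname{Cov}(V,V')|\le C\alpha^{1/2}\|V\|_4\|V'\|_4\tag{A.1}$$

(Davydov, 1968). The mixing coefficient of a vector of independent processes is at most the sum of their coefficients (Bradley, 2005, Section 5).

In particular, $\operatorname{Var}N(0,x]\le Cx$ for $x\ge1$. Also, Jensen's inequality and C2 give

$$\mathbb E\exp\{aN(0,3L]/(3L)\}\le A.\tag{A.2}$$

### A.1. Two preliminary lemmas

**Lemma A.1.** *Assume C1–C2, and let $p$ be a sufficiently large deterministic integer. There are functions $\psi,\eta$, depending on $P$ and $p$ and holomorphic near $\{|\theta|\le5\delta\}$, such that on this disc*

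$$|\psi(\theta)-\theta|\le CL|\theta|^2,\qquad|\eta(\theta)|\le CL^2|\theta|^2,$$

$$\sup_{L/2\le x\le3L}|\log M(\theta,x)-x\psi(\theta)-\eta(\theta)|\le Ce^{-cq}.$$

*Proof.* By (A.2), $\log M(\theta,x)=\theta x+O(L^2|\theta|^2)$ for $x\le3L$. Define $\psi,\eta$ so that $x\psi+\eta$ equals $\log M(\theta,x)$ at $x=L/2$ and $x=3L$. The first two bounds follow.

For the third we duplicate the process, as in proofs of correlation inequalities (Ginibre, 1970). Suppress $\theta$ in $M$. Let $I_-,I,I_+$ be consecutive intervals of lengths $u,x,u$, where $x\ge L/2$ and $x+2u\le3L$. Let $N'$ be an independent copy of $N$, and put

$$V_\pm=e^{\theta N(I_\pm)}-e^{\theta N'(I_\pm)},\qquad Q=(N+N')(I_-\cup I\cup I_+).$$

Expanding the product and using stationarity gives

$$2\{M(x+2u)M(x)-M(x+u)^2\}=\mathbb E\big[V_-V_+e^{\theta(N+N')(I)}\big].\tag{A.3}$$

Split $I$ into $q$ equal consecutive intervals $I_j$, and let $Z_j=e^{\theta(N+N')(I_j)}$. Insert in (A.3) the telescoping identity

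$$\prod_{j=1}^qZ_j=\prod_{j=1}^q(Z_j-1)+\sum_{j=1}^q\ \prod_{i<j}(Z_i-1)\prod_{i>j}Z_i.$$

In term $j$ of the sum, the factor $V_-\prod_{i<j}(Z_i-1)$ has mean zero, because it changes sign when $N$ and $N'$ are exchanged. It is separated from the factor $V_+\prod_{i>j}Z_i$ by $I_j$, whose length is at least $q/2$. Both factors have modulus at most $2e^{|\theta|Q}$. By (A.1)–(A.2), these terms contribute $O(qe^{-cq})$ in total.

For the remaining term, set $t=a/(6L)$. The inequality $|e^z-1|\le|z|e^{|z|}$, the arithmetic–geometric mean inequality and $(tQ/q)^q\le e^{tQ}$ bound its contribution by

$$4\,\mathbb E\big[e^{|\theta|Q}(|\theta|Q/q)^q\big]\le4(|\theta|/t)^q\,\mathbb Ee^{(t+|\theta|)Q}\le C(C/L)^q.$$

Since $M$ is close to one, the function $r(x)=\log M(x)-x\psi-\eta$ satisfies

$$|r(y-u)-2r(y)+r(y+u)|\le Ce^{-cq}\quad\text{whenever }y\pm u\in[L/2,3L].$$

We finish as in Whitney (1957). The function $r$ is continuous and vanishes at both endpoints. Let $y$ maximize $|r|$, and let $u$ be its distance to the nearer endpoint. Then $2|r(y)|\le|r(y)|+Ce^{-cq}$. ∎

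**Lemma A.2.** *Under C1–C2, with probability at least $1-C/n$, we have $n/2\le\nu\le2n$ and*

$$|s_{i+l}-s_i-l|\le L/8\qquad\text{for }1\le i<i+l\le\nu,\quad l\le2L.\tag{A.4}$$

*Proof.* Chebyshev's inequality gives the bound on $\nu$. This leaves at most three values of $p$, so we may treat $p$ as deterministic.

Let $\xi_i=N(i-1,i]-1$, so that $\|\xi_i\|_{8p}\le Cp$. For an integer $x\le3L$, split $\sum_{i=1}^x\xi_i$ into $q$ sums according to $i$ modulo $q$. Each sum $S$ has at most $3q$ terms.

In the expansion of $\mathbb ES^{2p}$, at most $(3q)^pp^{2p}$ products have every index repeated, and each has expectation at most $(Cp)^{2p}$ in modulus. A product with an unrepeated index has expectation at most $(Cp)^{2p}e^{-cq}$ in modulus, by applying (A.1) on both sides of that index. Hence

$$\mathbb ES^{2p}\le(Cp)^{2p}\{(3q)^pp^{2p}+(3q)^{2p}e^{-cq}\}.$$

It follows that $\|N(0,x]-x\|_{2p}\le Cp^2q^{3/2}=CL/\sqrt p$, and

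$$\Pr\{|N(0,x]-x|>L/10\}\le(C/\sqrt p)^{2p}\le n^{-3}.$$

Take a union bound over the intervals in $[0,n+1]$ with integer endpoints and length at most $3L$. A violation of (A.4) would produce such an interval, inside or around $(s_i,s_{i+l}]$, whose count differs from its length by more than $L/10$. ∎

### A.2. Proof of Lemma 3.1

Put $\epsilon_n=n^{-1/2}\log^5n$, which is of order $\sqrt{L/n}$. In Steps 1–3 we condition on a realization of $Y_1$ satisfying the conclusions of Lemma A.2. Every counting interval in (2.2) and (2.3) then has length in $[L/2,3L]$.

*Step 1: concentration.* Consider an average

$$H(\boldsymbol\theta)=\operatorname{av}_i\exp\Big\{\sum_{j=2}^{k+1}\theta_j\,\#(Y_j\cap I_{ij})\Big\},$$

where the intervals $I_{ij}\subset(s_i,s_i+3L]$ are determined by $Y_1$. For $\max_j|\theta_j|\le5\delta$, the summands have bounded fourth moments by (A.2). Since $s_{i+L}-s_i\ge7L/8$, inequality (A.1) gives $\operatorname{Var}(H\mid Y_1)\le CL/n$. Cauchy's integral formula on the torus of radius $5\delta$ then yields

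$$\sup_{\max_j|\theta_j|\le4\delta}|H-\mathbb E(H\mid Y_1)|=O_p(\epsilon_n).\tag{A.5}$$

On the polydisc of radius $3\delta$, the first derivatives of this difference are $O_p(\epsilon_n/\delta)$.

*Step 2: calibration.* Fix $l\in\{L,2L\}$ and write $x_i=s_{i+l}-s_i$. The conditional mean of $U_l(\psi',\eta';\theta)$ is

$$\operatorname{av}_i\,M(\theta,x_i)\{\partial_\theta\log M(\theta,x_i)-x_i\psi'(\theta)-\eta'(\theta)\}.$$

By Lemma A.1 and Cauchy's estimate, this is $O(e^{-cq}/\delta)$ on $|\theta|\le3\delta$, and $\psi',\eta'$ are bounded there. Step 1 gives $U_l(\psi',\eta';\theta)=O_p(\epsilon_n/\delta)$ uniformly on this disc.

View $U_L=U_{2L}=0$ as a linear system in $(Lu,v)$. Its rows of coefficients are $(\operatorname{av}_ix_i/L,\ 1)+o_p(1)$, uniformly in $\theta$. By (A.4), $\operatorname{av}_ix_i/L$ lies in $[7/8,9/8]$ for $l=L$ and in $[15/8,17/8]$ for $l=2L$. With probability tending to one, the system therefore has a uniformly bounded inverse, and $\hat u,\hat v$ are holomorphic. Solving and integrating from zero gives

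$$\sup_{|\theta|\le3\delta}\{L|\hat\psi-\psi|+|\hat\eta-\eta|\}=O_p(\epsilon_n).\tag{A.6}$$

In particular, $\hat\psi(\theta)-\theta=o_p(\delta)$ uniformly. By Rouché's theorem, with probability tending to one, $\hat\theta(w)$ is uniquely defined and holomorphic near $\{|w|\le\delta\}$.

*Step 3: measurement.* The bound (A.5) is uniform, so it may be evaluated at the random arguments $\hat\theta(w_j)$. Conditional independence of the clocks gives

$$\hat\Phi_{\mathbf l}(\mathbf z)=\operatorname{av}_i\prod_{j=0}^{k-1}M\big(\hat\theta(w_j),s_{i+L}-s_{i+l_j}\big)e^{-\hat\eta(\hat\theta(w_j))}+O_p(\epsilon_n).$$

By (A.6), $\psi(\hat\theta(w_j))=w_j+O_p(\epsilon_n/L)$. Lemma A.1, (A.6) and $\sum_jw_j=0$ now show that, uniformly in $\mathbf z$,

$$\hat\Phi_{\mathbf l}(\mathbf z)=\operatorname{av}_i\exp\Big\{\sum_{j=1}^{k-1}z_j(s_{i+l_j}-s_i)\Big\}+O_p(\epsilon_n).\tag{A.7}$$

*Step 4: averaging over $Y_1$.* For each of the at most three possible values of $L$, let

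$$\Sigma(\mathbf z)=\sum_{s_i\in(0,n]}\exp\Big\{\sum_jz_j(s_{i+l_j}-s_i)\Big\}I(s_{i+l_{k-1}}-s_i\le2L).$$

Its mean is $n$ times the integral in (3.1). For $\max_j|z_j|\le5\delta$, the contribution of $(t,t+1]$ is bounded by a constant times the count there, and depends only on $Y_1\cap(t,t+2L+1]$. Thus $\operatorname{Var}\Sigma\le CLn$. As in Step 1, Cauchy's formula makes the resulting error bound uniform in $\mathbf z$.

By (A.4), the indicator equals one for $i\le\nu-2L$. The other terms contribute $O(L)$, and $\nu=n+O_p(\sqrt n)$. Together with (A.7), this proves (3.1).

*Step 5: moments.* For fixed $l$ and large $x$, the Cauchy–Schwarz inequality gives

$$F_l((x,\infty))\le\mathbb E\big[N(0,1]\,I\{N(1,x]<l\}\big]\le C\Pr\{N(1,x]<l\}^{1/2}.$$

Divide $(1,x]$ into $\lfloor\sqrt x\rfloor$ equal intervals and retain every second one. By Chebyshev's inequality, each has fewer than $l$ points with probability at most $1/2$. Repeated use of C1 gives $\Pr\{N(1,x]<l\}\le2^{-c\sqrt x}+\sqrt x\,\alpha(c\sqrt x)$. Therefore

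$$F_l((x,\infty))\le Ce^{-c\sqrt x}.\tag{A.8}$$

Truncation at $2L$ thus changes each fixed moment by $O(e^{-cq})$. Cauchy's estimate applied to (3.1) proves the second assertion of the lemma. ∎

### A.3. Proof of Theorem 3.1(i)

Fix $\mathbf l$. Let $\mathcal F$ be the set of laws on $[0,\infty)^{k-1}$ whose marginals satisfy (A.8), with the constants obtained there. This set is weakly compact, and all moments are continuous on it.

Each $F\in\mathcal F$ is determined by its moments among laws on $[0,\infty)^{k-1}$. Indeed, attach independent symmetric signs to the square roots of the coordinates. The resulting vector has a finite moment generating function near zero, and its moments are determined by those of $F$.

Let $d_{BL}$ be the bounded Lipschitz distance. For every $\varepsilon>0$ there is $d_0$ with the following property: if $F\in\mathcal F$, and a law $F'$ on $[0,\infty)^{k-1}$ has all moments of degree at most $d_0$ within $2/d_0$ of those of $F$, then $d_{BL}(F,F')<\varepsilon$. Otherwise, take a sequence of counterexamples with $d_0\to\infty$ along which $F$ converges. By the method of moments, $F'$ has the same limit, which is a contradiction.

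By Lemma 3.1, with probability tending to one, all estimated moments up to degree $d_0$ have error at most $1/(2d_0)$. The integer $d$ chosen in Section 2.2 is then at least $d_0$, and the preceding property applies to $\hat F_{\mathbf l}$. Hence $d_{BL}(\hat F_{\mathbf l},F_{\mathbf l})\to0$ in probability, uniformly over $\mathcal P(a,A)$.

A diagonal argument over $\mathbf l$ and the increasing classes $\mathcal P(1/j,j)$ gives a nondecreasing $J(\cdot)\to\infty$ such that

$$\sum_{l_{k-1}\le J(2n)}d_{BL}(\hat F_{\mathbf l},F_{\mathbf l})\to0$$

in probability, uniformly over every class $\mathcal P(a,A)$. If $f$ vanishes outside $[0,R]^{k-1}$, the terms with $l_{k-1}>J$ contribute at most

$$\|f\|_\infty\,\mathbb E\big[N(0,R+1]^k\,I\{N(0,R+1]>J\}\big]$$

to $\mathcal K_k(f)$. By C2 this tends to zero uniformly as $J\to\infty$. Since $n/2\le\nu\le2n$ with probability tending to one, the result follows. ∎

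### A.4. Proof of Theorem 3.2(i)

Write $K_h(x)=K(x/h)/h$. The kernel is rapidly decreasing, integrates to one, and has all moments of positive order equal to zero. There are four sources of error on $[0,R]$.

First, $|K_h*g-g|\le Ch^\beta$.

Second, $\sum_{l>J_0}F_l$ is supported in $[R+1,\infty)$ and has density at most $B$. Its convolution with $K_h$ is therefore $O(h^\beta)$ on $[0,R]$.

Third, $F_l$ is supported in $[0,bJ_0]$ for $l\le J_0$. On $|\omega|\le1/h$, its characteristic function differs from its Taylor polynomial of degree $D-1$ by at most $(bJ_0/h)^D/D!\le e^{-D}$. This contributes $O(De^{-D})$.

Fourth, (3.1) gives $|\hat\mu_{l,j}-\mu_{l,j}|/j!\le(2L^2)^jO_p(\epsilon_n)$, with the same random factor for all $j$. Since $1/h\le D$ and $2L^2D\le p^{21}$, the contribution to (2.5) is at most

$$CD^2p^{21D}O_p(\epsilon_n)=O_p(n^{21/50-1/2+o(1)}).$$

As $h\asymp\log\log n/\log n$ with probability tending to one, the theorem follows. ∎

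## Appendix B: Proofs of the lower bounds

### B.1. Reduction to the label sequence

The intensity is deterministic, so it cannot be chosen after the events in order to hide their times. We choose it by Ramsey's theorem instead, adapting the reduction to comparison-based procedures of Moran et al. (1985); see also Gravin et al. (2022).

**Lemma B.1.** *Suppose that, under both $P_0$ and $P_1$, the law of $Y\cap(0,n]$ has a density with respect to the Poisson process. Let $d_n$ be the total variation distance between the two laws of $W_n$. For every $\varepsilon>0$ there is $T$ such that, for every $[0,1]$-valued test $\phi$ of the data on $[0,T]$, some $\lambda:[0,T]\to\{0,1\}$ with integral $n$ satisfies*

$$|\mathbb E_{P_0,\lambda}\phi-\mathbb E_{P_1,\lambda}\phi|\le d_n+6\varepsilon.$$

*Proof.* Divide $(0,n]$ into $G$ equal cells, where $G$ is a power of two. Resample every labelled point uniformly within its cell. This replaces the joint density by its conditional expectation given the labelled cell counts. By martingale convergence, it changes either law by at most $\varepsilon$ in total variation when $G$ is large. Choose $Q$, and then $G\ge Q$, so that also, with probability at least $1-\varepsilon$ under both laws, there are at most $Q$ points and they occupy distinct cells.

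Let $(0,T]$ consist of $G'$ cells of length $n/G$. For a label sequence $w$ of length $|w|\le Q$ and a set $S$ of $|w|$ of these cells, let $\bar\phi(w,S)$ be the mean of $\phi$ when one point is placed uniformly in each cell of $S$ and the labels read $w$.

Round $\bar\phi$ down to a multiple of $\varepsilon$, and apply the finite Ramsey theorem successively for each $w$. If $G'$ is large enough in terms of $G,Q,m,\varepsilon$, we obtain a set of $G$ cells on whose subsets each $\bar\phi(w,\cdot)$ is within $\varepsilon$ of a constant $\phi^*(w)\in[0,1]$. Put $\phi^*(w)=0$ for $|w|>Q$.

Let $\lambda$ be the indicator of the union of these $G$ cells. Then $\Lambda$ translates them, in order, onto the cells of $(0,n]$. Consequently $|\mathbb E_{P_i,\lambda}\phi-\mathbb E_{P_i}\phi^*(W_n)|\le3\varepsilon$ for $i=0,1$. ∎

Suppose that $d_n\le1/4$ and that the targets under $P_0,P_1$ are at distance at least $2c$. Apply the lemma to the indicator that an estimate is at distance less than $c$ from the second target. Under one of the laws, the error is at least $c$ with probability at least $(3/4-6\varepsilon)/2$, which exceeds $1/3$ for small $\varepsilon$. It remains to construct such laws.

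Both constructions are cluster processes. The parents form a stationary renewal process with gaps uniform on $[\Delta,2\Delta]$. Each parent $z$ independently produces a fixed number of offspring in $[z,z+H]$, with a joint density, and only the offspring belong to $Y$. We take $\Delta\ge20mH$.

The forward recurrence time of the parents is a Markov process satisfying Doeblin's condition. Indeed, from any starting state its density at time $8\Delta$ is bounded below on $[0,\Delta]$, since the renewal density is bounded below on $[6\Delta,9\Delta]$. This gives C1, with constants independent of the offspring law. Condition C2 and the density assumption of Lemma B.1 are immediate.

We postpone the fixed rescaling to unit intensity, and work on a window $(0,n']$ with $n'$ proportional to $n$. With probability at least $1-2mH/\Delta\ge9/10$, no interval $[z,z+H]$ from any replicate contains $0$ or $n'$. On this event we condition on all parents and retain those in the window. The label sequence is then determined by the order of their offspring.

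### B.2. Proof of Theorem 3.1(ii)

It suffices to treat $m=k$. Put $H=2^k+1$, $\epsilon=1/(10k)$ and $h=\epsilon/(3G)$, where the integer $G$ will be large. Choose rationally independent $\tau_1,\dots,\tau_k\in[h,2h]$. A parent $z$ has offspring

$$z+2^j+\tau_jU_j+\zeta_j,\qquad j=1,\dots,k.$$

Here $\mathbf U$ has a law $\rho$ on $\{1,\dots,G\}^k$. The $\zeta_j$ are independent of $\mathbf U$ and of each other, with a smooth density supported in $(0,h)$. Offspring $j$ lies in $z+2^j+(0,\epsilon)$. The gaps are bounded above and below, and the PCF has bounded derivatives of all orders.

*Different laws $\rho$ give different measures $\mathcal K_k$.* Any $k$ points with span at most $H$ form a whole cluster. Hence $\mathcal K_k$ determines the law of

$$(\tau_jU_j-\tau_1U_1+\zeta_j-\zeta_1)_{j=2}^k.$$

The characteristic function of $(\zeta_j-\zeta_1)_{j=2}^k$ is analytic and so is nonzero on a dense set. The law of $(\tau_jU_j-\tau_1U_1)_{j=2}^k$ is therefore determined. By rational independence, this vector determines $\mathbf U$.

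*Few foreign points meet a group of clusters.* Pool the parents of all replicates. Join two when their distance is at most $\epsilon$, and call the connected components *groups*. A group cannot have $k+1$ members, since $k+1$ consecutive members would include two parents from one replicate within distance $k\epsilon$.

Fix a group $z_1<\dots<z_r$. Its offspring lie in the disjoint *zones*

$$I_j=[z_1+2^j,\ z_r+2^j+\epsilon],\qquad j=1,\dots,k,$$

each of length at most $k\epsilon=1/10$.

A parent $z'$ outside the group satisfies $z'<z_1-\epsilon$ or $z'>z_r+\epsilon$, so its offspring $j$ is not in $I_j$. If its offspring $i\ne j$ is in $I_j$, then

$$|z'-z_1-(2^j-2^i)|\le1/10.$$

The integers $2^j-2^i$, $i\ne j$, are distinct. Thus $z'$ has at most one offspring in the zones. All parents with offspring in the zones are within $H$ of $z_1$, and so belong to different replicates. *The zones therefore contain at most $k-r$ foreign points.*

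*Counting the possible comparisons.* Condition also on all foreign points and on the variables $\zeta_{ij}$ of the group. Almost surely there are no ties. The order of all points is then determined by the outcomes of the comparisons

$$U_{ij}-U_{i'j}<\frac{z_{i'}+\zeta_{i'j}-z_i-\zeta_{ij}}{\tau_j},\qquad U_{ij}<\frac{t-2^j-z_i-\zeta_{ij}}{\tau_j},\tag{B.1}$$

where $t$ runs over the foreign points in $I_j$. Let $\Pi(\mathbf U_1,\dots,\mathbf U_r)$ be the list of these outcomes. Its length is bounded in terms of $k$.

The left sides in (B.1) are integers. The map $\Pi$ is thus specified by $r$, the allocation of foreign points to zones, and the ceilings of the right sides.

There are $r-1$ offsets $z_i-z_1$, $i\geq 2$, and at most $k-r$ offsets $t-z_1-2^j$. These are at most $k-1$ numbers, all in $[0,3kGh]$. Specifying each to within $h$ gives at most $(3kG+1)^{k-1}$ possibilities. Each possibility leaves a bounded number of values for every ceiling, because $0<\zeta_{ij}<h\le\tau_j$. Hence, over all groups and all conditionings, at most $C_kG^{k-1}$ maps $\Pi$ occur.

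*Choosing the two laws.* List the probabilities $\rho^{\otimes r}(\Pi=o)$ for all these maps $\Pi$ and all their outcomes $o$. This defines a continuous map from a simplex of dimension $G^k-1$ into a Euclidean space of dimension at most $C_k'G^{k-1}$. For large $G$, invariance of domain shows that it is not injective. Fix $\rho_0\ne\rho_1$ with the same image.

Replacing $\rho_0$ by $\rho_1$ in one group leaves the law of the order of all points unchanged, whichever of the two laws is used in each other group. Make this replacement one group at a time. The two conditional laws of $W_n$ are then equal, so $d_n\le1/10$ for every $n$. Choose a compactly supported Lipschitz $f$ that separates the two measures $\mathcal K_k$, and apply Lemma B.1. ∎

### B.3. Proof of Theorem 3.2(ii)

Put $H=2$, $\epsilon=1/(5m^2)$, $D=\lceil2\log n\rceil$ and $\omega=8emD/\epsilon$. Fix a smooth probability density $\chi_0$ supported in $[0,\epsilon/2]$. Let $\chi$ be its convolution with $D$ uniform densities on $[0,\epsilon/(2D)]$. This standard cutoff construction (Hörmander, 1983, Chapter 1) gives a density supported in $[0,\epsilon]$ with

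$$\|\chi^{(j)}\|_\infty\le\|\chi_0^{(j)}\|_\infty\quad(j\ge0),\qquad\|\chi^{(j)}\|_\infty\le\|\chi_0\|_\infty(4D/\epsilon)^j\quad(j\le D).\tag{B.2}$$

Under $P_\pm$, a parent $z$ has offspring $z+V_0$ and $z+1+V_1$, where $(V_0,V_1)$ has density

$$\chi(v_0)\chi(v_1)\{1\pm\omega^{-\beta}\sin\omega(v_1-v_0)\}.\tag{B.3}$$

This integrates to one by antisymmetry.

*Separation and smoothness.* The within-cluster part of the PCF is a fixed multiple of

$$\chi_2(r-1)\{1\pm\omega^{-\beta}\sin\omega(r-1)\},\qquad\chi_2(x)=\int\chi(v)\chi(v+x)\,dv.$$

By (B.2), its $C^\beta$ norm is bounded uniformly in $n$. So are the norms of the marginal densities in (B.3). The between-cluster part is a sum of convolutions of these densities and their reflections with the reduced second factorial moment measure of the parents. It too has bounded $C^\beta$ norm, and it vanishes at lags below $\Delta-2$. Thus C1–C3 hold with constants independent of $n$.

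We have $\chi_2(0)\ge1/\epsilon$, and $\chi_2'$ is uniformly bounded. The two PCFs therefore differ by at least $c\omega^{-\beta}$ at $r=1+\pi/(2\omega)$. Choose $\Delta$ so large that this lag lies in $[0,R]$ after rescaling to unit intensity.

*Distance between the label sequences.* Join pooled parents at distance at most $2$, and call the components *blocks*. Since $\Delta>2m$, a block has $r\le m$ parents. Within a block, join the sites $z_i+j$, $j\in\{0,1\}$, at distance at most $\epsilon$, and call the components *zones*. A zone has diameter at most $2m\epsilon$. Given the parents, only the orders within zones are random, and different blocks are independent.

Fix an order within each zone of a block. In the integral for its probability, expand the product of the densities (B.3) into complex exponentials. The terms are indexed by $(e_1,\dots,e_r)\in\{-1,0,1\}^r$ and have coefficients of modulus at most one. In each term, the site $z_i+1$ carries frequency $e_i\omega$ and the site $z_i$ carries frequency $-e_i\omega$. Each term factorizes over zones. Only terms with $\sum_i|e_i|$ odd differ between $P_+$ and $P_-$.

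For such a term, some zone has nonzero total frequency. Otherwise, subtracting a reference point in each zone would give

$$1\le\Big|\sum_ie_i\Big|=\Big|\sum_i\{e_i(z_i+1)-e_iz_i\}\Big|\le2m\cdot2m\epsilon<1.$$

In a zone with nonzero total frequency, change variables to one displacement $t$ and the differences of the other displacements from $t$. The order does not depend on $t$. The integral in $t$ is a Fourier integral, at a frequency of modulus at least $\omega$, of a product of at most $2m$ translates of $\chi$. Integrating by parts $D$ times and using (B.2) bounds it by

$$C\{8mD/(\epsilon\omega)\}^D=Ce^{-D}.$$

The differences range over a bounded set, and the integrals over the other zones have modulus at most one.

The numbers of terms and orders are bounded in terms of $m$. Each block thus contributes at most $Ce^{-D}$ in total variation. There are $O(n)$ blocks, so $d_n\le1/10+Cne^{-D}\le1/4$ for large $n$. Since $\omega\asymp\log n$, Lemma B.1 completes the proof. ∎

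## Appendix C: Proof of Theorem 3.3

Let $T_l$ and $T_j'$ be independent sums of $l$ and $j$ gaps, with $T_0=T_0'=0$. The quantity $(N(0,x]-j)_+$ counts the points of $(0,x]$ whose $j$th successor is also in $(0,x]$. By Campbell's formula its mean is $\mathbb E(x-T_j')_+$. Therefore $\mathbb E\min\{N(0,x],j\}=\mathbb E\min(x,T_j')$.

A stationary nonlattice renewal process is mixing, so the pair $(Y_1,Y_2)$ is ergodic (Daley and Vere-Jones, 2008, Chapter 12). The ergodic theorem gives

$$\hat\Gamma_{lj}\to\Gamma_{lj}(F):=\mathbb E\min(T_l,T_j')=\int_0^\infty\Pr(T_l>x)\Pr(T_j>x)\,dx.$$

Let $\mathcal F_\kappa$ be the set of laws on $[0,\infty)$ with mean at most one and $|\varphi(\omega)|\le\kappa$ for $|\omega|\ge1$. Any two laws with densities and mean one lie in a common $\mathcal F_\kappa$ with $\kappa<1$. We show that $\Gamma$ is injective on this set.

The function $u_l(x)=\Pr(T_l\le x<T_{l+1})$ has Fourier transform $\varphi^l(\varphi-1)/(\mathrm i\omega)$. By Plancherel's identity, for $l,j\ge0$,

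$$\Gamma_{l+1,j+1}-\Gamma_{l+1,j}-\Gamma_{l,j+1}+\Gamma_{lj}=\frac1{2\pi}\int\varphi^l\,\bar\varphi^{\,j}\,|1-\varphi|^2\,\frac{d\omega}{\omega^2}.$$

These are the complex moments of a finite measure on the closed unit disc, and they determine it by the Stone–Weierstrass theorem. Dividing that measure by $|1-w|^2$, we find that $\Gamma$ determines the image $\sigma$ of $d\omega/\omega^2$ under $\varphi$, away from the point $1$.

A law in $\mathcal F_\kappa$ has a finite positive mean, so $\operatorname{Im}\varphi$ is strictly increasing on an interval around zero. Outside that interval $|1-\varphi|>\epsilon$ for some $\epsilon>0$, by the bound $\kappa$ and because $\varphi(\omega)\neq1$ for $\omega\neq0$. When two laws are compared, the interval and $\epsilon$ can be taken the same for both. For small $v>0$, the preimage under $\varphi$ of

$$E_v=\{w:|1-w|\le\epsilon,\ |\operatorname{Im}w|\le v\}$$

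is $[-\omega(v),\omega(v)]$, where $\omega(\cdot)$ is the local inverse of $\operatorname{Im}\varphi$. Hence

$$\sigma(E_v^c)=\frac2{\omega(v)},\qquad\int_{E_v^c}\operatorname{Re}w\ \sigma(dw)=2\int_{\omega(v)}^\infty\operatorname{Re}\varphi(t)\,\frac{dt}{t^2}.$$

The first identity determines $\operatorname{Im}\varphi$ near zero. Differentiating the second with respect to $\omega(v)$ determines $\operatorname{Re}\varphi$ near zero.

The difference of two such characteristic functions is holomorphic in the upper half-plane and continuous on its closure. If it vanishes on a real interval, it vanishes identically by Schwarz reflection. This proves injectivity.

Finally, $\mathcal F_\kappa$ is weakly compact. Each $\Gamma_{lj}$ is weakly continuous on it, because $\Pr\{\min(T_l,T_j')>x\}\le lj/x^2$. Compactness and injectivity imply that a measurable minimizer over $F'\in\mathcal F_\kappa$ of

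$$\sum_{l,j\ge1}2^{-l-j}\min\{1,|\hat\Gamma_{lj}-\Gamma_{lj}(F')|\}$$

converges weakly to $F$ in probability. The convergence is uniform over $\mathcal L_n$ because the estimator depends only on $W_n$. ∎

## References

Baddeley, A. J., Møller, J., and Waagepetersen, R. (2000), "Non- and semi-parametric estimation of interaction in inhomogeneous point patterns," *Statistica Neerlandica*, 54, 329–350.

Berman, M. (1981), "Inhomogeneous and modulated gamma processes," *Biometrika*, 68, 143–152.

Bradley, R. C. (2005), "Basic properties of strong mixing conditions. A survey and some open questions," *Probability Surveys*, 2, 107–144.

Daley, D. J. and Vere-Jones, D. (2008), *An Introduction to the Theory of Point Processes, Volume II*, 2nd ed., Springer.

Davydov, Yu. A. (1968), "Convergence of distributions generated by stationary stochastic processes," *Theory of Probability and Its Applications*, 13, 691–696.

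Domínguez, P. Á., Chubb, C., and Woods, M. P. (2026), "Measuring clock precision without an ideal time reference," arXiv:2609.31837.

Ginibre, J. (1970), "General formulation of Griffiths' inequalities," *Communications in Mathematical Physics*, 16, 310–328.

Gravin, N., Sun, E., and Tang, Z. G. (2022), "Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity," arXiv:2204.01418.

Gray, J. E. and Allan, D. W. (1974), "A method for estimating the frequency stability of an individual oscillator," *Proceedings of the 28th Annual Symposium on Frequency Control*, 243–246.

Hengartner, N. W. (1997), "Adaptive demixing in Poisson mixture models," *Annals of Statistics*, 25, 917–928.

Hörmander, L. (1983), *The Analysis of Linear Partial Differential Operators I*, Springer.

Jo, H.-H., Karsai, M., Kertész, J., and Kaski, K. (2012), "Circadian pattern and burstiness in mobile phone communication," *New Journal of Physics*, 14, 013055.

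Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lindqvist, B. H., Elvebakk, G., and Heggland, K. (2003), "The trend-renewal process for statistical analysis of repairable systems," *Technometrics*, 45, 31–44.

Mastrilli, G. (2025), "Minimax estimation of the structure factor of spatial point processes," arXiv:2511.14551.

Miura, K., Okada, M., and Amari, S. (2006), "Estimating spiking irregularities under changing environments," *Neural Computation*, 18, 2359–2386.

Moran, S., Snir, M., and Manber, U. (1985), "Applications of Ramsey's theorem to decision tree complexity," *Journal of the ACM*, 32, 938–949.

Nawrot, M. P., Boucsein, C., Rodriguez Molina, V., Riehle, A., Aertsen, A., and Rotter, S. (2008), "Measurement of variability dynamics in cortical spike trains," *Journal of Neuroscience Methods*, 169, 374–390.

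Shaw, T., Møller, J., and Waagepetersen, R. (2021), "Globally intensity-reweighted estimators for K- and pair correlation functions," *Australian & New Zealand Journal of Statistics*, 63, 93–118.

Whitney, H. (1957), "On functions with bounded nth differences," *Journal de Mathématiques Pures et Appliquées*, 36, 67–95.

Xu, G., Zhao, C., Jalilian, A., Waagepetersen, R., Zhang, J., and Guan, Y. (2020), "Nonparametric estimation of the pair correlation function of replicated inhomogeneous point processes," *Electronic Journal of Statistics*, 14, 3730–3765.
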